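\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\sgn}{\mathrm{sgn}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\div}{\mathrm{div}}
\renewcommand{\phi}{\varphi}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\PIEV}{\mathcal{PIEV}}
\newcommand{\PEACE}{\mathbb{PEACE}}

\begin{document}

\title[A Short Proof of the Gradient Formula for PEACE]{A Short Proof of the Gradient Formula for the Probabilistic Easy Variational Causal Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\X$ be a random vector with density $f_{\X}$, and let $Y=g(\X)$, where $g$ is continuously differentiable. The main theorem of Faghihi and Saki on the Probabilistic Easy Variational Causal Effect (PEACE) says that the effect of degree $d$ of $\X$ on $Y$, defined as a supremum over test fields, equals the integral of $|\nabla g|f_{\X}^{2d}$. In this paper, we prove it with one explicit family of test fields and one application of Fatou's lemma. No density theorem, cutoff function or error estimate is needed. Further, the same argument covers unbounded domains and evaluates the supremum for every density. Thus, it also determines how much regularity of the density the formula requires.
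\end{abstract}

\maketitle

\section{Introduction}\label{introduction}

One way to measure a causal effect is to add up the changes of an outcome under small interventions on its cause, weighting each intervention by how available it is in the population. Faghihi and Saki \cite{FS} formalize this through total variation. Let $\X$ be a random vector with values in an open set $\Omega\subseteq\R^n$ and density $f_{\X}:\Omega\to[0,\infty)$, and let $Y=g(\X)$. For $d\ge 0$, they define
\begin{equation}\label{definition}
\PEACE_d(\X\to Y):=\sup\left\{\int_{\Omega}g\,\div(\phi)\,\d\x:\phi\in C_c^1(\Omega,\R^n),\ |\phi|\le f_{\X}^{2d}\right\}.
\end{equation}
Their main theorem \cite[Theorem 4.6]{FS} states that, for bounded $\Omega$ and $g\in C^1(\overline{\Omega},\R)$,
\begin{equation}\label{formula}
\PEACE_d(\X\to Y)=\int_{\Omega}|\nabla g|\,f_{\X}^{2d}\,\d\x.
\end{equation}
A separate argument extends this to unbounded $\Omega$ \cite[Corollary 4.7]{FS}. The statement names no hypothesis on $f_{\X}$, while the proof uses that $f_{\X}^{2d}$ is continuous and bounded. Some hypothesis is necessary (see Section \ref{examples}).

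The inequality $\le$ in (\ref{formula}) is an integration by parts. The difficulty in the other direction is that the ideal field $-f_{\X}^{2d}\nabla g/|\nabla g|$ need not be smooth or compactly supported, and smoothing it may violate the constraint in (\ref{definition}). In \cite{FS}, its length and its direction are approximated separately. This takes ten auxiliary statements, including Urysohn's lemma and the Stone--Weierstrass theorem, and estimates for seven error terms.

The supremum (\ref{definition}) is a weighted total variation in the sense of Baldi \cite{Baldi}, and formulas of the type (\ref{formula}) are known in that theory. The closest work is by Bortz, Gossett, Kasel and Moen \cite[Theorem 3.1 and Remark 4.4]{BGKM}, who reprove and extend a result that they attribute to Camfield \cite[Theorem 2.1.5]{Camfield}. They treat all functions of bounded variation, with positive lower semicontinuous weights and Lipschitz test fields. Their proof uses the structure theorem for such functions, a Lusin-type approximation of the direction, mollification, a monotone approximation of the weight, and an exhaustion of the domain. It takes four successive limits, and then quotes the unweighted case to reach (\ref{formula}). For $g\in C^1$, some of these steps can be dropped, but the direction and the weight are still approximated separately. Hinterm\"uller, Holler and Papafitsoros \cite{HHP} obtain related formulas from density results for constrained fields. It is also known that a general weight should be replaced by a lower semicontinuous one (see \cite{Baldi} and \cite[Appendix B]{CDM}).

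In this paper, we remove the separate approximations. We lower the weight to its infimum $w_r$ over balls of radius $r$, point it against an average $G_r$ of $\nabla g$ over the same balls, and average once more at the same radius. The resulting field $\phi_r$ satisfies the constraint automatically, and its value is known exactly:
\[
\int_{\Omega}g\,\div(\phi_r)\,\d\x=\int_{K_r}w_r\,|G_r|\,\d\y,
\]
where the compact sets $K_r$ fill $\Omega$ as $r\to0$. Fatou's lemma then ends the proof. The ingredients are classical. Moving a mollifier from one factor to the other is a standard step in the theory of bounded variation \cite[Chapter 5]{EG}, and infima over shrinking balls give Baire's lower envelope. Our contribution is their combination into a direct proof, and we do not claim the formula as new.

The paper is arranged as follows. Section \ref{preliminaries} fixes the notation. Section \ref{results} explains the construction and states the results. Section \ref{examples} gives two examples, and Section \ref{conclusion} concludes. The proofs are in Appendix \ref{proofs}, and they use no result from the works discussed above.

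\section{Preliminaries}\label{preliminaries}

In this section, we introduce the few objects that enter the proof.

\subsection*{Notation}
We write $B(\y,r)$ for the open Euclidean ball with center $\y$ and radius $r$. We set $\sgn(\y)=\y/|\y|$ for $\y\neq0$, and $\sgn(0)=0$. Thus, $\sgn$ is a Borel map with $|\sgn(\y)|\le1$ and $\y\cdot\sgn(\y)=|\y|$. We use the convention $0^0=1$. Integrals are Lebesgue integrals unless we say otherwise, and the integral of a non-negative function may be $\infty$.

\subsection*{Averaging Kernels}
For $r>0$, let
\[
\rho_r(\x):=c_r\left(\max\{r^2-4|\x|^2,0\}\right)^2,\qquad\x\in\R^n,
\]
where $c_r$ is chosen so that $\int\rho_r\,\d\x=1$. Then, $\rho_r$ is a non-negative $C^1$ function whose support is a compact subset of $B(0,r)$.

\subsection*{Local Infima of a Weight}
For any function $w:\Omega\to[0,\infty)$ and $\y\in\Omega$, let
\[
w_r(\y):=\inf_{\Omega\cap B(\y,r)}w,\qquad w_*(\y):=\lim_{r\to0^+}w_r(\y).
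\]
The limit exists by monotonicity, and $w_*$ is called the \textit{lower envelope} of $w$. We have $w_*\le w$, with equality wherever $w$ is continuous.

The set $\{w_r<t\}$ is open, since it is the union of the sets $\Omega\cap B(\x,r)$ over all $\x$ with $w(\x)<t$. Hence, $w_r$ and $w_*$ are Borel functions. These open sets increase with $t$ and cover $\Omega$, so $w_r$ is bounded on each compact subset of $\Omega$.

\section{The Gradient Formula for PEACE}\label{results}

First, we explain the two choices behind the construction. Let $w=f_{\X}^{2d}$. An average of $w$ over $B(\x,r)$ may exceed $w(\x)$. An average of $w_r$ cannot, because for $\x,\y\in\Omega$ the definition of $w_r$ gives
\begin{equation}\label{key}
|\x-\y|<r\quad\Longrightarrow\quad w_r(\y)\le w(\x).
\end{equation}
Hence, any measurable field of length at most $w_r$ may be smoothed with $\rho_r$, however irregular its direction is. We use this freedom to take the direction from the averaged gradient instead of the gradient itself. This makes the resulting integrand non-negative, so no dominating function is needed. The zeros of $w$ and of $\nabla g$ require no attention.

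\begin{Theorem}\label{main}
Let $\Omega$ be any open subset of $\R^n$, and let $Y=g(\X)$ with $g\in C^1(\Omega,\R)$. Then, for every density $f_{\X}$ and every $d\ge0$,
\[
\PEACE_d(\X\to Y)=\int_{\Omega}|\nabla g|\,\bigl(f_{\X}^{2d}\bigr)_*\,\d\x.
\]
In particular, Equation (\ref{formula}) holds if $f_{\X}^{2d}$ is continuous on $\Omega$, or just continuous at almost every point of $\Omega$.
\end{Theorem}
\begin{proof}
The proof is given in Appendix \ref{proofs}.
\end{proof}

Theorem \ref{main} contains Theorem 4.6 and Corollary 4.7 of \cite{FS} under the hypotheses used there. The next corollary covers the statement as it is printed, with no hypothesis on $f_{\X}$. Indeed, \cite[Section 2]{FS} defines integrals on open sets as Riemann integrals, following \cite{Munkres}. With that convention, (\ref{formula}) is true whenever its right side is defined.

\begin{Corollary}\label{sharp}
In the setting of Theorem \ref{main}, the following hold.
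\begin{enumerate}
\item If $|\nabla g|f_{\X}^{2d}$ is Riemann integrable on every closed box contained in $\Omega$, then Equation (\ref{formula}) holds.
\item If the Lebesgue integral $\int_{\Omega}|\nabla g|f_{\X}^{2d}\,\d\x$ is finite, then Equation (\ref{formula}) holds if and only if $(f_{\X}^{2d})_*=f_{\X}^{2d}$ almost everywhere on $\{\nabla g\neq0\}$.
\end{enumerate}
\end{Corollary}
\begin{proof}
The proof is given in Appendix \ref{proofs}.
\end{proof}

\begin{Remark}
For $Y=g(\X,\Z)$, the quantity $\PIEV_d^{\z}(\X\to Y)$ of \cite{FS} is the supremum (\ref{definition}) for the interventional function $g_{in}(\,\cdot\,,\z)$ and the density $f_{\X|\Z}(\,\cdot\,|\z)$ on the domain $U$ of $\X$. If the former is $C^1$ and the latter is continuous, then Theorem \ref{main} gives the conditional form of the formula:
\[
\PIEV_d^{\z}(\X\to Y)=\int_U\left|\frac{\partial g_{in}}{\partial\x}(\x,\z)\right|f_{\X|\Z}^{2d}(\x|\z)\,\d\x.
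\]
\end{Remark}

\section{Two Examples}\label{examples}

In both examples, $\Omega=(0,1)$ and $Y=X$.

\subsection*{An Unbounded Density}
Let $f_X(x)=1/(2\sqrt{x})$. By Theorem \ref{main}, we have $\PEACE_d(X\to Y)=4^{-d}\int_0^1x^{-d}\,\d x$. This equals $4^{-d}/(1-d)$ for $d<1$, and it is infinite for $d\ge1$.

\subsection*{A Density for Which the Envelope Is Needed}
Let $C\subseteq(0,1)$ be a compact set with empty interior and measure $m>0$, such as a fat Cantor set. Let $X$ be uniform on $C$, and let $d>0$. Every version of $f_X$ vanishes almost everywhere on the dense open set $\Omega\backslash C$, and hence on a dense set. Thus, the only continuous $\phi$ with $|\phi|\le f_X^{2d}$ is $\phi\equiv0$, and
\[
\PEACE_d(X\to Y)=0<m^{1-2d}=\int_0^1f_X^{2d}\,\d x.
\]
Therefore, with Lebesgue integrals, (\ref{formula}) does not hold for all densities.

\section{Conclusion}\label{conclusion}

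In this paper, we derived the gradient formula for PEACE from an exact identity for explicit test fields, followed by a single limit. Lowering the weight before averaging preserves the constraint, and using the direction of the averaged gradient removes the error terms. The argument is the same for bounded and unbounded domains, for finite and infinite effects, and for continuous and discontinuous densities.

\appendix

\section{Proofs of the Results}\label{proofs}

\subsection*{Proof of Theorem \ref{main}}
Set $w=f_{\X}^{2d}$, and let $\phi\in C_c^1(\Omega,\R^n)$. Extended by zero, $g\phi$ belongs to $C_c^1(\R^n,\R^n)$. Each of its partial derivatives has integral zero, by integrating first in the corresponding variable. Since $\div(g\phi)=g\,\div(\phi)+\nabla g\cdot\phi$, we obtain
\begin{equation}\label{parts}
\int_{\Omega}g\,\div(\phi)\,\d\x=-\int_{\Omega}\nabla g\cdot\phi\,\d\x.
\end{equation}
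If $|\phi|\le w$, then $|\phi|=|\phi|_*\le w_*$ by the continuity of $\phi$. Hence, (\ref{parts}) gives $\PEACE_d(\X\to Y)\le\int_{\Omega}|\nabla g|\,w_*\,\d\x$.

For the reverse inequality, let $r>0$ and
\[
K_r:=\{\y\in\R^n:|\y|\le1/r,\ B(\y,r)\subseteq\Omega\}.
\]
This set is closed and bounded, so $L_r:=K_r+\Supp(\rho_r)$ is a compact subset of $\Omega$. Define
\begin{align*}
G_r(\y)&:=\int_{L_r}\rho_r(\x-\y)\,\nabla g(\x)\,\d\x,&&\y\in K_r,\\
\phi_r(\x)&:=-\int_{K_r}\rho_r(\x-\y)\,w_r(\y)\,\sgn(G_r(\y))\,\d\y,&&\x\in\Omega.
\end{align*}
Since $G_r$ is continuous, $w_r\,\sgn(G_r)$ is a bounded Borel function on $K_r$. Thus, $\phi_r$ is $C^1$ by differentiation under the integral sign, and it vanishes outside $L_r$. By (\ref{key}),
\[
|\phi_r(\x)|\le w(\x)\int_{\R^n}\rho_r(\x-\y)\,\d\y=w(\x).
\]
Therefore, $\phi_r$ is one of the fields in (\ref{definition}). By (\ref{parts}) and Fubini's theorem, applied to a bounded integrand on $L_r\times K_r$,
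\begin{align*}
\PEACE_d(\X\to Y)&\ge-\int_{L_r}\nabla g\cdot\phi_r\,\d\x\\
&=\int_{K_r}w_r\,\sgn(G_r)\cdot G_r\,\d\y=\int_{K_r}w_r\,|G_r|\,\d\y.
\end{align*}
Now, fix $\y\in\Omega$ and let $r\to0^+$. Eventually $\y\in K_r$, and then $G_r(\y)$ is an average of the continuous function $\nabla g$ over $B(\y,r)$. Hence, $w_r(\y)|G_r(\y)|\to w_*(\y)|\nabla g(\y)|$. Fatou's lemma along $r=1/k$ gives
\[
\PEACE_d(\X\to Y)\ge\int_{\Omega}|\nabla g|\,w_*\,\d\y.
\]
The last assertion follows because $w_*=w$ wherever $w$ is continuous. \qed

\subsection*{Proof of Corollary \ref{sharp}}
Set $w=f_{\X}^{2d}$ and $F=|\nabla g|\,w$.

(1) A Riemann integrable function on a box is continuous at almost every point \cite[Theorem 11.2]{Munkres}. The interiors of countably many closed boxes in $\Omega$ cover $\Omega$, so $F$ is continuous at almost every point of $\Omega$. Hence, $w=F/|\nabla g|$ is continuous at almost every point of the open set $\{\nabla g\neq0\}$. It follows that $|\nabla g|\,w_*=F$ almost everywhere in $\Omega$, and Theorem \ref{main} gives (\ref{formula}). Since $F\ge0$, its improper Riemann integral equals its Lebesgue integral by monotone convergence.

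(2) By Theorem \ref{main}, the right side of (\ref{formula}) minus the left side equals $\int_{\Omega}|\nabla g|\,(w-w_*)\,\d\x$. The integrand is non-negative, so this integral is zero exactly when the integrand vanishes almost everywhere. \qed

\end{document}
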